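\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\newcommand{\hTheta}{\widehat\Theta}
\DeclareMathOperator{\Cover}{Cover}
\DeclareMathOperator{\Size}{Size}
\DeclareMathOperator{\cover}{cover}
\DeclareMathOperator{\size}{size}
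\DeclareMathOperator{\avg}{avg}

\title{Instance-optimal distribution-free uncertainty quantification\\ under label shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction sets are usually protected against label shift by estimating class weights or by calibrating each class separately. Both routes need labeled data from every class. We determine how small valid sets can be for an arbitrary number $K$ of classes, when scores are discretized and importance weights are bounded. We construct one procedure that has finite-sample coverage for every source distribution and is instance-optimal: on every distribution it matches every valid label-symmetric method based on source data, up to a polylogarithmic factor in the sample size $n$ and a vanishing change of level. For sources made of balanced groups of classes, it is asymptotically optimal with no such factor, even against methods with unlimited binned target data, and we compute the optimal size. That size undergoes infinitely many phase transitions, at $n=K^{1/2},K^{2/3},K^{3/4},\dots$, and our formula holds between them. Before the first, the label shift assumption adds nothing to the bound on the weights. Once $n\ge K^{1-o(1)}$, distribution-free validity costs nothing. We obtain the corresponding exact limits for calibration by binning.
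\end{abstract}

\tableofcontents

\section{Introduction}

Suppose that a model has been trained to predict a label $Y\in\cY=\{1,\dots,K\}$ from features $X\in\cX$, and that $n$ further labeled points from a \emph{source} distribution $P$ have been held out. Conformal prediction uses these points to turn the model into prediction sets, and binning uses them to turn it into calibrated probabilities. Neither guarantee requires the model to be correct. Both require the test data to come from $P$.

Under \emph{label shift}, the test data come from a \emph{target} distribution $Q$ with the same law of $X$ given $Y$, but with class probabilities multiplied by unknown \emph{importance weights} $w_y$. Podkopaev and Ramdas~\cite{PR} described two ways of keeping coverage. One reweights the held-out scores, in the manner of~\cite{TBCR}, using weights estimated from unlabeled target data~\cite{Lipton}. Its guarantee is asymptotic. The other calibrates each class separately~\cite{Vovk,Sadinle}. Its guarantee is exact, but it divides the sample by $K$. They presented the two as complementary, and pointed to large $K$ as the difficulty for the second.

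Later work has improved each side. Si et al.~\cite{Si} and Li et al.~\cite{Li} obtain finite-sample guarantees from confidence regions for the weights, and Choi~\cite{Choi1,Choi2} treats selection problems in which the weights are only partially identified. These methods need information about each class separately. For many classes, Ding et al.~\cite{Ding} cluster the labels and guarantee coverage within clusters, while Bhattacharyya et al.~\cite{BDB} guarantee a chosen average of class-wise coverages. Neither guarantee covers an unknown shift. If the weights are at most $B$, one can always run ordinary conformal prediction at level $\alpha/B$~\cite{BCRT,Cauchois}, but this makes no use of the label shift assumption. To our knowledge, it has remained open how small a valid set can be, and whether one method can be best on all distributions.

We answer both questions for discretized scores and bounded weights.
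\begin{itemize}[itemsep=0pt]
\item One procedure is valid in finite samples (Theorem~\ref{thm:valid}) and, up to a polylogarithmic factor in $n$ and a vanishing change of level, is as good as every valid label-symmetric competitor (Theorem~\ref{thm:instance}). The competitor may be designed for the true distribution. The bound does not depend on $K$ or on the unknown class frequencies.
\item For sources made of balanced groups, the same procedure attains the exact limiting optimum, which solves a moment problem (Theorem~\ref{thm:exact}). This covers fixed $K$, a few points per class, and far fewer points than classes. In the last regime the optimum has infinitely many phase transitions (Proposition~\ref{prop:steps}).
\item The same moment problem gives the shortest possible confidence intervals for binned target frequencies (Theorem~\ref{thm:calib}).
\end{itemize}
The mechanism is that the few labels seen $d$ times reveal the $d$-th moment of the whole population of class-conditional distributions. This limits how bad the unseen classes can be, and no valid symmetric method can use more than these moments.

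The closest limits in distribution-free inference are those of Barber et al.~\cite{BCRT}, who showed that the $\alpha/B$ construction cannot be improved for coverage over all large subsets of a continuous feature space, and of Lee and Barber~\cite{LB}, who found a square-root threshold for inference on a regression function with discrete features. Our tools have several sources. Moment matching, Poisson approximation of collision counts, and exponents of the form $1-1/d$ come from property testing and estimation~\cite{RRSS,PValiant,TKV,KV}. Comparison with label-symmetric competitors follows compound decision theory~\cite{GR} and instance-optimal distribution learning~\cite{OS,VV}. Taking the worst case over a confidence set goes back at least to~\cite{BB}, and Kline and Walters~\cite{KW} study robust decisions when finitely many moments of a population are identified.

\section{Conformal classification}\label{sec:conf}

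We condition on the training data. The trained model supplies a score $s:\cX\times\cY\to\cZ$ with finitely many values, and a binning $g:\cX\to\cV$ with finitely many bins. We include $g(x)$ as a coordinate of $s(x,y)$, so that a distribution $F$ in the simplex $\Delta$ over $\cZ$ induces a distribution $\bar F$ over bins. Each label also has a known \emph{tag} $t(y)$ in a finite set $\cT$, such as a coarse category or a frequency range. Write $\cY_t$ for the labels with tag $t$ and $K_t=|\cY_t|$. A single tag or a single bin is allowed. The sets $\cZ,\cV,\cT$, the level $\alpha\in(0,1)$ and a bound $B>1$ are fixed, while $K$ is arbitrary.

An \emph{instance} $\theta=(p_y,F_y,w_y)_{y\in\cY}$ lists the source class probabilities, the law $F_y$ of $s(X,y)$ given $Y=y$, and weights $w_y\in[0,B]$ with $\sum_yp_yw_y=1$. A \emph{procedure} sees the labels and scores of $n$ i.i.d.\ source points, and the bins of $m$ independent unlabeled target points. These bins have law $\mu_\theta=\sum_yp_yw_y\bar F_y$. It returns possibly random sets $A_y\subseteq\cZ$, which define
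\[
C(x)=\{y\in\cY: s(x,y)\in A_y\}.
\]
Class-specific thresholds on a grid have this form. If $\cX$ is finite and $s(x,y)=g(x)=x$, then every method has this form. Given costs $c_y(z)\ge0$, put
\[
\Cover_\theta=\E\sum_yp_yw_yF_y(A_y),\qquad \Size_\theta=\E\sum_y\sum_{z\in A_y}c_y(z).
\]
The first quantity is the probability that a new target point has $Y\in C(X)$. The second equals $\E|C(X)|$ when $c_y(z)=Q(s(X,y)=z)$. We treat the costs as given. They can be estimated from unlabeled data without affecting validity.

\begin{definition}
A procedure is \emph{$\alpha$-valid} if $\Cover_\theta\ge1-\alpha$ for every instance $\theta$. It is \emph{symmetric} if renaming the labels within tags in its input renames them in its output, in distribution.
\end{definition}

Ordinary and label-conditional conformal prediction are symmetric. A symmetric procedure may be designed with full knowledge of the true instance, except for which label of a tag is which.

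Some restriction on the shift is needed when $n\ll K$. Suppose that all $p_y>0$ and that a method, of any form, covers under every label shift. Fix $y$, replace the law of $X$ given $Y=y$ by the target feature distribution, and move all target mass to $y$. The inputs of the method change with probability at most $np_y$. Hence $\Prob(y\in C(X))\ge1-\alpha-np_y$ in the original problem, and $\E|C(X)|\ge(1-\alpha)K-n$.

\subsection{Instance-optimal prediction sets}\label{sec:procedure}

Let $L=\log n$, $n_0=\lfloor n/L^4\rfloor$ and $n_1=\lfloor n/L\rfloor$. Split the labeled data into a \emph{pilot} sample of $n_0$ points, an \emph{audit} sample of $2n_1$ points, and a \emph{main} sample holding the rest. Let $H$ be the set of labels that occur in the pilot. Reveal the audit points at the arrival times of an independent unit-rate Poisson process on $[0,n_1]$, and let $N_y(\ell)\in\mathbb N^{\cZ}$ count the scores seen with label $y$ by time $\ell$. For a count vector $a$, write $|a|=\sum_za_z$, $a!=\prod_za_z!$ and $F^a=\prod_zF(z)^{a_z}$. We compute the following statistics.
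\begin{enumerate}[label=(S\arabic*),itemsep=0pt]
\item Each coordinate of $\sum_{y\in D}N_y(n_1)$, where $D$ is some $\cY_t$ or a single label of $H$.
\item The collision counts $|\{y\in D:N_y(\ell)=a\}|$, where $D$ is some $\cY_t$ or some $\cY_t\setminus H$, $\ell\in\{1,\dots,n_1\}$, and $1\le|a|\le L^6$.
\item The number of unlabeled points in each bin. These are omitted if $|\cV|=1$.
\end{enumerate}
Let $\hTheta$ be the set of instances $\theta'$ such that $p'_y\le L^2/n_0$ for all $y\notin H$, and
\[
\big|\sqrt W-\sqrt{\E_{\theta'}W}\big|\le
\begin{cases}L&\text{for each statistic $W$ in (S1) and (S2)},\\ \log m&\text{for each statistic $W$ in (S3)}.\end{cases}
\]
The expectations treat $H$ as fixed and the supply of audit points as unlimited. Set
\[
\delta=\big[n_0+2|\cZ|(|\cT|+n_0)+4|\cT|n_1(1+L^6)^{|\cZ|}\big]e^{-L^2}+2|\cV|e^{-\log^2m},
\]
dropping the last term if $|\cV|=1$. Then $\delta\to0$ as the sample sizes grow.

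A \emph{rule} $r$ specifies the probability $r_y(a,z)$ of placing $z$ in $A_y$ when label $y$ has count vector $a$ in the main sample. Our procedure applies a rule $\widehat r$ that solves
\begin{equation}\label{eq:program}
\min_r\ \max_{\theta'\in\hTheta}\Size_{\theta'}(r)
\quad\text{subject to}\quad
\min_{\theta'\in\hTheta}\Cover_{\theta'}(r)\ge1-\alpha+\delta .
\end{equation}
It takes $\widehat r\equiv1$ instead if $n<10^4$, $\delta\ge\alpha$, the audit points run out, or $\hTheta$ is empty. Otherwise $r\equiv1$ is feasible, and a minimizer exists by compactness.

\begin{theorem}\label{thm:valid}
For all $K$, $n$ and $m$, the procedure is $\alpha$-valid.
\end{theorem}

No identifiability condition or knowledge of $p$ is needed. The next result says that $\hTheta$ retains essentially all the information that a valid method could use.

\begin{theorem}\label{thm:instance}
Let $n'=\lfloor n/L^{6|\cZ|+10}\rfloor$ and $m'=\lfloor m/\log^3m\rfloor$. There is a number $\varepsilon$, depending only on $n,m,\alpha,B,|\cZ|,|\cV|,|\cT|$ and tending to zero as $n,m\to\infty$, with the following property. Take any $K$, any costs and any instance $\theta$. Suppose that either
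\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|\cV|=1$, so that only source data are used and $m$ plays no role; or
\item every label with $p_y>1/n$ has a tag of its own.
\end{enumerate}
Then, with probability at least $1-\varepsilon$,
\[
\Size_\theta(\widehat r\,)\le\Size_\theta(\cA)
\]
simultaneously for all symmetric $(\alpha-\varepsilon)$-valid procedures $\cA$ that use $n'$ labeled and $m'$ unlabeled points.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:instance}. Case (a) places no condition on the instance, so the class frequencies may have any long tail. The inequality has no additive error in the size. It is therefore informative even when the best sets contain only a few of the $K$ labels.

\subsection{The exact optimal size}\label{sec:exact}

We now remove the loss in sample size and evaluate the optimum. In the following definition, $K$, $m$ and the instance depend on $n$.

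\begin{definition}\label{def:regular}
A sequence of instances $\theta_n$ is \emph{regular} if $m\to\infty$ and the following hold for each tag $t$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For $y\in\cY_t$, we have $p_y=\pi_t/K_t$ and $c_y(z)=c(t,z)/K_t$, with $\pi_t>0$ and $c$ fixed.
\item The empirical distribution of $(F_y,w_y)_{y\in\cY_t}$ converges weakly to a law $G_t$. The support of $G_t$ contains all these pairs and lies in $\Delta\times(0,B)$.
\item The mean number of points per class, $n\pi_t/K_t$, converges to some $\lambda_t\in[0,\infty]$.
\item Either $K_t\le n^{1+o(1)}$, and we set $d_t=\infty$, or there is an integer $d_t\ge1$ with
\[
L^5K_t^{1-1/d_t}\le n=o\big(K_t^{1-1/(d_t+1)}\big).
\]
\end{enumerate}
We call $d_t$ the \emph{depth} of the tag.
\end{definition}

Thus a balanced source with $n=K^\gamma$ has depth $\lceil1/(1-\gamma)\rceil-1$ when $0<\gamma<1$, apart from the critical exponents $1/2,2/3,\dots$. With one tag, the costs in (i) correspond to measuring size as a fraction of $K$.

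Put $\mu=\sum_t\pi_t\E_{G_t}[w\bar F]$. Let $\cI$ be the set of families $G'=(G'_t)_t$ of probability laws on $\Delta\times[0,B]$ such that
\begin{equation}\label{eq:identified}
\E_{G'_t}F^{\otimes j}=\E_{G_t}F^{\otimes j}\ \text{ for all $t$ and all integers $1\le j\le d_t$},
\qquad \sum_t\pi_t\E_{G'_t}[w\bar F]=\mu .
\end{equation}
Given $(F,w)$, define the \emph{evidence} $e$ about a label with tag $t$ as follows. If $\lambda_t<\infty$, it is a vector of independent Poisson counts with means $\lambda_tF(z)$. If $\lambda_t=\infty$, it is $F$ itself. Finally, set
\begin{align}
\beta(G')&=\sup_{\kappa\ge0}\Big\{\kappa(1-\alpha)-\sum_{t,z}\E_{G'_t}\Big(\kappa\pi_t\,\E_{G'_t}[wF(z)\mid e]-c(t,z)\Big)_+\Big\},\label{eq:beta}\\
\beta^\star&=\sup_{G'\in\cI}\beta(G').\nonumber
\end{align}
The number $\beta(G')$ is the size of the Neyman--Pearson set~\cite{Sadinle} of an oracle who knows the population $G'$ and sees the evidence about each label.

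\begin{theorem}\label{thm:exact}
Along every regular sequence, the procedure of Section~\ref{sec:procedure} has $\limsup_n\Size_{\theta_n}\le\beta^\star$. Conversely, every sequence of symmetric $\alpha$-valid procedures using $n$ labeled points has $\liminf_n\Size_{\theta_n}\ge\beta^\star$. The converse holds even for procedures that are told $p$ and $\mu_{\theta_n}$ exactly.
\end{theorem}

Appendix~\ref{app:exact} contains the proof. We describe three special cases.

\paragraph{Few classes.} Suppose that each label has its own tag and that the vectors $\bar F_y$ are linearly independent, which is the usual confusion matrix condition. Then \eqref{eq:identified} determines the weights, and $\beta^\star$ is the size attained by an oracle who knows the whole instance.

\paragraph{Infinite depth.} If $n\ge K^{1-o(1)}$, the proof of the converse only renames labels and changes weights. A symmetric competitor who knows the true collection of class-conditional laws, and needs to be valid only for that collection, therefore does no better. Distribution-free validity is free here, even if almost no class has been observed.

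\paragraph{Depth one.} Suppose that $n=o(\sqrt{K_t})$ for all $t$. Take any law of the pair (tag, score) that has bin marginal $\mu$ and density at most $B$ with respect to the limiting source law. It is the target law of a member of $\cI$: let $F$ be a point mass at a score drawn from $\E_{G_t}F$, and let $w$ be the density there. So a valid method must protect against all such shifts, and knowing that only the class proportions changed is of no help.

\subsection{Phase transitions}\label{sec:steps}

To see what happens between these cases, consider a model that proposes a shortlist of $o(K)$ labels. Let $s(x,y)=0$ if $y$ is on the shortlist and $s(x,y)=1$ otherwise. Take one tag, one bin, $\lambda=0$, and costs $c(0)=0$, $c(1)=1$. Let $\Gamma$ be the limiting distribution across classes of the miss rate $\zeta=F(1)$, with mean $\bar\zeta$ and variance $\sigma^2$. At depth $d$, Theorem~\ref{thm:exact} gives
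\begin{equation}\label{eq:U}
\beta^\star=\Big(1-\frac{\alpha}{U_d}\Big)_+,\qquad
U_d=\max_{\Gamma'}\ \min_{b\in[0,1]}\big\{b+B\,\E_{\Gamma'}(\zeta-b)_+\big\},
\end{equation}
where $\Gamma'$ ranges over the laws on $[0,1]$ that share the first $d$ moments of $\Gamma$. The inner minimum is the dual expression for the largest $\E[w\zeta]$ with $0\le w\le B$ and $\E w=1$. Thus $U_\infty$ is the true worst-case miss rate, and $U_d$ is the best bound on it that the data can certify.

\begin{proposition}\label{prop:steps}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $U_1=\min\{1,B\bar\zeta\}$ and $U_2=\min\{1,\,B\bar\zeta,\,\bar\zeta+\sigma\sqrt{B-1}\}$.
\item Suppose that $b+B\,\E_\Gamma(\zeta-b)_+$ has a unique minimizer, which lies in $(0,1)$. Let $\iota\le\infty$ be the number of support points of $\Gamma$, counting those in $(0,1)$ twice. Then $U_d>U_\infty$ for $d<\iota$, and $U_d=U_\infty$ for $d\ge\iota$.
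\item There are absolute constants $C_1,C_2>0$ such that $U_d-U_\infty\le C_1B/d$ for all $\Gamma$ and $d$. For $B=2$ and each $d$, some $\Gamma$ has $U_d-U_\infty\ge C_2/d$.
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:steps}. The count $\iota$ comes from the classical theory of moment spaces~\cite{KS}. By (b), each exponent $1-1/d$ with $d\ge2$ marks a jump in the optimal size for some population and level. By (b) and (c), one population with infinite support can have infinitely many jumps. For $B=2$, part (c) shows that certifying the worst-case miss rate to within a small constant $\epsilon$ takes $K^{1-\Theta(\epsilon)}$ labeled points in the worst case.

For example, let $B=10$ and $\alpha=0.08$, and let the miss rate be $0.03$ for half of the classes and $0.07$ for the others. Then $U_1=0.5$, $U_2=0.11$ and $U_3>U_4=0.07$. The best valid set contains a fraction $0.84$ of all labels at depth one, a fraction $3/11$ at depth two, and a vanishing fraction from depth four onward, that is, beyond about $K^{3/4}$ points. In comparison, randomized conformal prediction at level $\alpha/B$ stays at $0.84$ however large $n$ is. Label-conditional conformal prediction keeps every label seen fewer than $12$ times.

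With richer scores, the exponent $3/4$ can suffice for any finite number of clusters. If $F$ takes finitely many linearly independent values under $G_t$, then four moments determine its law~\cite{VS}. Indeed, second moments confine $F$ to the span of these values. Each coordinate $x_i$ in that basis then satisfies $\E[x_i^2(1-x_i)^2]=0$, so $F$ is one of the values, and first moments give their probabilities.

\section{Calibration}\label{sec:calib}

With few points per class, it is natural to calibrate the probability of a single event rather than the whole output vector. Let $O\in\{0,1\}$ be a function of the tag and the score. For example, $g$ may bin the model's confidence, and $O$ may record whether its top prediction is correct. For a bin $v$ of positive target probability, a calibrated forecast should report
\[
\nu(\theta)=Q\big(O=1\mid g(X)=v\big).
\]
Let $\widehat J$ be the smallest closed interval containing $\nu(\theta')$ for all $\theta'\in\hTheta$ with $\mu_{\theta'}(v)>0$. Take $\widehat J=[0,1]$ if $n<10^4$, the audit points run out, or there is no such $\theta'$.

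Let $\cZ_t$ be the set of scores in bin $v$ that give $O=1$ for tag $t$. For a regular sequence with $\mu(v)>0$, let $[\nu^-,\nu^+]$ be the range of
\[
\nu(G')=\frac1{\mu(v)}\sum_t\pi_t\,\E_{G'_t}[wF(\cZ_t)],\qquad G'\in\cI .
\]

\begin{theorem}\label{thm:calib}
For every instance with $\mu_\theta(v)>0$, we have $\Prob(\nu(\theta)\in\widehat J)\ge1-\delta$. Along a regular sequence with $\mu(v)>0$, and for every $\epsilon>0$,
\[
\Prob\big(\widehat J\subseteq[\nu^--\epsilon,\nu^++\epsilon]\big)\to1 .
\]
Conversely, suppose that $[J^-,J^+]$ covers $\nu(\theta)$ with probability at least $1-\alpha$ for all such instances, and that its law is unchanged by renaming labels within tags. Then
\[
\liminf_n\Prob\big(J^-\le\nu^-+\epsilon,\ J^+\ge\nu^+-\epsilon\big)\ge1-2\alpha .
\]
\end{theorem}

For $\alpha<1/2$, a vanishing calibration error in the bin can therefore be certified exactly when $\nu^-=\nu^+$. Only the first phase transition affects whether this happens.

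\begin{corollary}\label{cor:calib}
If all depths equal one, then $\nu^-=\nu^+$ if and only if $O$ is almost surely constant in bin $v$ under the limiting source law. If all depths are at least two, then $\nu^-=\nu^+$ if and only if there is $h\in\mathbb R^{\cV}$ such that $F(\cZ_t)=\langle h,\bar F\rangle$ holds $G_t$-almost surely for every $t$.
\end{corollary}

See Appendix~\ref{app:calib} for both proofs. The last condition does not involve the depths. If calibration on the target can be certified with arbitrarily many points per class, then $\sqrt K$ points, up to logarithmic factors, already suffice.

\section{Discussion}

Weighted and label-conditional conformal prediction both learn about the classes one at a time. Our results show that, under bounded label shift, it is enough to learn about the population of classes. The sample size determines how many moments of that population can be verified, and these moments determine the smallest valid prediction set.

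The results have limitations. Scores take finitely many values, and competitors see unlabeled data through a fixed number of bins. When $\cX$ is infinite, this excludes methods that use a confusion matrix whose dimension grows with $K$. Theorem~\ref{thm:instance} covers unlabeled data only under condition (b), and Theorem~\ref{thm:exact} gives no formula inside the polylogarithmic windows at the critical sample sizes. We have not optimized the logarithmic factors. Program~\eqref{eq:program} is convex in $r$, but we give no efficient algorithm for it. It is best viewed as a benchmark, and the closed form for $U_2$ suggests a starting point for a practical method.

\appendix

\section{Conformal classification}

\subsection{Proofs of validity and instance optimality}\label{app:instance}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
We may assume $n\ge10^4$ and $\delta<\alpha$. For the analysis, extend the audit sample to an infinite sequence, so that $\hTheta$ is always defined. At most $n_0$ labels have $p_y>L^2/n_0$, and the pilot misses each of them with probability at most $e^{-L^2}$. Given $H$, the coordinates of the vectors $N_y(\ell)$ at a fixed time $\ell$ are independent Poisson variables. Every statistic is thus Poisson or a sum of independent Bernoulli variables. Lemma~\ref{lem:chernoff} and a union bound give $\Prob(\theta\notin\hTheta)\le\delta$.

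The rule $\widehat r$ is independent of the main sample, and $\Cover_\theta(\widehat r\,)\ge1-\alpha+\delta$ whenever $\theta\in\hTheta$. The coverage is therefore at least $(1-\delta)(1-\alpha+\delta)\ge1-\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
All $o(\cdot)$ and $O(\cdot)$ terms in this proof are uniform over $K$, the instances and the competitor. With probability $1-o(1)$, the audit points do not run out and $\theta\in\hTheta$. Fix such an outcome, so that $H$ and $\hTheta$ are now deterministic.

Given $\cA$, define a rule that ignores the counts by $r_y(a,z)=\Prob_\theta(z\in A_y)$, where the probability refers to an independent run of $\cA$. Then $\Size_{\theta'}(r)=\Size_\theta(\cA)$ for every $\theta'$. We show that
\begin{equation}\label{eq:goal}
\Cover_{\theta'}(r)\ge1-\alpha+\varepsilon-o(1)\qquad\text{for all }\theta'\in\hTheta .
\end{equation}
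If $\varepsilon$ tends to zero slowly enough, this makes $r$ feasible in \eqref{eq:program}, and the theorem follows.

Fix $\theta'\in\hTheta$. By the triangle inequality,
\begin{equation}\label{eq:close}
\big|\sqrt{\E_\theta W}-\sqrt{\E_{\theta'}W}\big|\le2L
\end{equation}
for the statistics in (S1) and (S2), and the same holds with $2\log m$ for (S3). In case (a) let $R=\cY\setminus H$. In case (b) let $R$ be the set of labels that share their tag with another label. In both cases,
\begin{equation}\label{eq:rare}
n_1\max(p_y,p'_y)=O(L^5)\qquad\text{for }y\in R .
\end{equation}
For $y\notin H$ this follows from the definition of $\hTheta$. For $y\in R\cap H$, which occurs only in case (b), it follows from $p_y\le1/n$ and \eqref{eq:close}.

\emph{Step 1: a hybrid instance.} In case (b), put $\theta''=\theta'$ and $\gamma=1$. In case (a), \eqref{eq:close}, the bound $|H|\le n_0$ and the Cauchy--Schwarz inequality give
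\[
\sum_{y\in H}\|p_yF_y-p'_yF'_y\|_1\le2\sqrt{4L^2|\cZ|n_0/n_1}=o(1).
\]
Let $\gamma p''_yF''_y$ equal $p_yF_y$ on $H$ and $p'_yF'_y$ on $R$, where $\gamma=1+o(1)$ is the normalizing constant. Then $\sum_yp''_yw'_y=1+o(1)$. Obtain $w''$ by moving all the weights $w'_y$ toward $0$, or all toward $B$, until this sum equals one. In both cases $\theta''$ is an instance, and
\begin{equation}\label{eq:hybrid}
\sum_y\|p''_yw''_yF''_y-p'_yw'_yF'_y\|_1=o(1).
\end{equation}

\emph{Step 2: indistinguishability.} Draw a labeled sample of Poisson size, with mean $2n'$ under $\theta$ and mean $2\gamma n'$ under $\theta''$. The \emph{profile} of a set of labels lists, for each $a\ne0$, how many of them have count vector $a$. The \emph{reduced data} consist of the counts of the labels outside $R$, the $m'$ unlabeled bins, and the profile of each set $R\cap\cY_t$. These parts are independent. We claim that the two laws of each part are $o(1)$ apart in total variation.

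In case (a), the counts outside $R$ have identical laws, and the unlabeled bins are constant. In case (b), there are at most $|\cT|$ labels outside $R$. By \eqref{eq:close}, the squared Hellinger distance for their counts is $O(L^2n'/n_1)=o(1)$. For the unlabeled sample it is $O(m'\log^2m/m)=o(1)$.

Now fix a nonempty set $D=R\cap\cY_t$, which is one of the sets in (S2). Let $\Lambda,\Lambda'$ be its expected profiles at time $n_1$ under $\theta,\theta'$. By \eqref{eq:close},
\[
\sum_{1\le|a|\le L^6}\big(\sqrt{\Lambda(a)}-\sqrt{\Lambda'(a)}\big)^2\le4L^2(1+L^6)^{|\cZ|}.
\]
A Poisson variable with mean $x$ is at least $k$ with probability at most $x^k/k!$. Taking $k=\lfloor L^6\rfloor+1$ and using \eqref{eq:rare}, the mass of $\Lambda$ or $\Lambda'$ on $|a|>L^6$ is at most $n_1\,O(L^5)^{k-1}/k!=o(1)$.

On $D$, the two Poisson samples are distributed as the samples at time $n_1$ after each point is kept with probability $\rho=2n'/n_1$. Let $\Pi(a,a')$ be the probability that this thinning turns $a$ into $a'$. Then $\sum_{a'\ne0}\Pi(a,a')\le\min(1,\rho|a|)$. The function $(\sqrt x-\sqrt{x'})^2$ is jointly convex and homogeneous of degree one, hence subadditive. The thinned expected profiles $\Lambda\Pi$ and $\Lambda'\Pi$ therefore satisfy
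\[
\sum_{a'\ne0}\big(\sqrt{\Lambda\Pi(a')}-\sqrt{\Lambda'\Pi(a')}\big)^2
\le\rho L^6\cdot4L^2(1+L^6)^{|\cZ|}+o(1)=o(1).
\]
Each label in $R$ has thinned mean count $O(\rho L^5)=o(1)$. Lemma~\ref{lem:profile} now proves the claim.

\emph{Step 3: symmetry.} Run $\cA$ on the first $n'$ points of the Poisson sample, and return $\cY$ if there are fewer. This changes its output law by $o(1)$. The order of the points is uniform given their counts, so the output is a randomized function of the counts and the unlabeled data.

By symmetry, for $y\notin R$ the conditional probability that $z\in A_y$ depends only on the reduced data. For $y\in R$, it agrees with a function of the reduced data on the event that $y$ is unseen. That event has probability $1-o(1)$ under both instances. Hence
\[
\max_{y,z}\big|\Prob_\theta(z\in A_y)-\Prob_{\theta''}(z\in A_y)\big|=o(1).
\]
Together with \eqref{eq:hybrid}, this gives $\Cover_{\theta'}(r)\ge\Cover_{\theta''}(\cA)-o(1)$. Validity of $\cA$ at $\theta''$ yields \eqref{eq:goal}.
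\end{proof}

\subsection{Proof of the exact limit}\label{app:exact}

Fix a regular sequence, and write $\avg$ for the average over the labels of the tag under discussion. Two facts will be used repeatedly. If $\lambda_t>0$, then $d_t=\infty$. If $d_t=\infty$, then $F$ has the same law under $G'_t$ and $G_t$ for all $G'\in\cI$, because moments determine a law on $\Delta$. In particular, the law of the evidence does not depend on $G'\in\cI$.

A \emph{limit rule} is a measurable function $\phi(t,e,z)\in[0,1]$. Define
\[
\cover_{G'}(\phi)=\sum_{t,z}\pi_t\E_{G'_t}[wF(z)\phi(t,e,z)],\qquad
\size(\phi)=\sum_{t,z}c(t,z)\,\E_{G_t}\phi(t,e,z).
\]
The rule $\phi\equiv1$ has coverage one, so it is strictly feasible, and Lagrange duality turns \eqref{eq:beta} into
\begin{equation}\label{eq:primal}
\beta(G')=\inf\{\size(\phi):\cover_{G'}(\phi)\ge1-\alpha\}.
\end{equation}
Let $r^\phi$ be the rule that, given a count vector $a$, evaluates $\phi$ at $e=0$ if $\lambda_t=0$, at $e=a$ if $0<\lambda_t<\infty$, and at $e=a/|a|$ if $\lambda_t=\infty$. In the last case its value at $a=0$ is arbitrary.

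Let $\Theta_n$ be the deterministic set of instances $\theta'$ that satisfy \eqref{eq:close} relative to $\theta_n$ for the following statistics: those in (S1) and (S2) with $D=\cY_t$; those in (S3), with bound $2\log m$; and the individual counts at time $n_1$ of all labels whose tags have $K_t\le\sqrt n$. With probability $1-o(1)$ the pilot contains all of these labels. Consequently,
\begin{equation}\label{eq:sandwich}
\Prob\big(\theta_n\in\hTheta\subseteq\Theta_n\big)\to1 .
\end{equation}

\begin{lemma}\label{lem:limit}
Every sequence $\theta'_n\in\Theta_n$ has a subsequence and a limit $G'\in\cI$ such that, for each limit rule $\phi$ that is continuous in $e$,
\[
\Cover_{\theta'_n}(r^\phi)\to\cover_{G'}(\phi),\qquad\Size_{\theta'_n}(r^\phi)\to\size(\phi).
\]
\end{lemma}

\begin{proof}
For $y\in\cY_t$ put $u_y=K_tp'_y/\pi_t$. By (S1), $\avg(u_yF'_y)\to\E_{G_t}F$, and in particular $\avg u_y\to1$. Pass to a subsequence along which each measure $\avg(u_y\delta_{(F'_y,w'_y)})$ converges weakly to a probability law $G'_t$. Then $G'$ has the correct first moments. It satisfies the bin constraint in \eqref{eq:identified} by (S3), or by normalization if $|\cV|=1$.

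For a tag with $d_t\ge2$, we show that $\avg|u_y-1|\to0$ and that the moments up to order $d_t$ are correct. After passing to a further subsequence, either $K_t\le\sqrt n$ throughout or $K_t>\sqrt n$ throughout. In the first case, the individual counts give $\max_y\|u_yF'_y-F_y\|_1\to0$, and both claims follow.

In the second case, take $\ell=\min(n_1,\lfloor K_t/L\rfloor)$ and $x=\ell\pi_t/K_t\to0$. For each integer $1\le j\le d_t$ we have $K_tx^j/L^2\to\infty$. Indeed, $K_tx^j$ is at least of order $L^{4j}$ if $\ell=n_1$, by Definition~\ref{def:regular}, and at least of order $\sqrt n/L^j$ otherwise. For $|a|=j$, the statistic in (S2) has mean $K_tx^j\avg(u_y^je^{-u_yx}(F'_y)^a)/a!$. Thus \eqref{eq:close} gives
\begin{equation}\label{eq:moments}
\avg\big(u_y^je^{-u_yx}(F'_y)^a\big)\to\E_{G_t}F^a,
\qquad\text{and hence}\qquad
\avg\big(u_y^je^{-u_yx}\big)\to1 ,
\end{equation}
where the second limit uses the multinomial theorem. The cases $j=1,2$ imply $\avg((u_y-1)^2e^{-u_yx})\to0$. By Markov's inequality, only a fraction $O(x)$ of the labels have $u_y>1/x$. So $u_y\to1$ in probability for a uniformly chosen label, and likewise $u_y^je^{-u_yx}\to1$. Nonnegative variables that tend to one in probability, and whose means tend to one, converge in $L^1$. Applying this to both variables and using \eqref{eq:moments} proves the two claims. Hence $G'\in\cI$.

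For a tag with $\lambda_t=0$, the rule ignores the counts, and its terms converge by weak convergence. If $\lambda_t>0$, then $\avg|u_y-1|\to0$. We may therefore discard a vanishing fraction of the labels, of vanishing $p'$-mass, and assume that $u_y\to1$ uniformly. The main sample has size $(1-o(1))n$. For finite $\lambda_t$, the counts of label $y$ are uniformly $o(1)$ in total variation from independent Poisson counts with means $\lambda_tF'_y$. For $\lambda_t=\infty$, the normalized counts differ from $F'_y$ by $o(1)$ in probability, uniformly in $y$. In both cases $\E[\phi(t,e,z)\mid F]$ is continuous in $F$, and weak convergence finishes the proof.
\end{proof}

The next lemma approximately realizes each member of $\cI$ by instances that a symmetric procedure cannot distinguish from the truth. To \emph{shuffle} an instance means to permute its pairs $(F_y,w_y)$ uniformly at random within each tag.

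\begin{lemma}\label{lem:alternative}
Fix $G'\in\cI$ and a sufficiently small $\epsilon>0$. For each tag of infinite depth, choose a continuous $\omega_t:\Delta\to[0,B]$ with $\E_{G'_t}\big|\omega_t(F)-\E_{G'_t}[w\mid F]\big|\le\epsilon^2$. For large $n$ there are instances $\theta'_n$, with the same $p$ as $\theta_n$ and with $\mu_{\theta'_n}=\mu_{\theta_n}$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item if $d_t=\infty$, then $F'_y=F_y$ and $|w'_y-\omega_t(F_y)|=O(\epsilon)$ on $\cY_t$;
\item if $d_t<\infty$, then $\|\avg(w'_yF'_y)-\E_{G'_t}[wF]\|_1=O(\epsilon)$;
\item the laws of the data under shuffled $\theta_n$ and shuffled $\theta'_n$ are $o(1)$ apart in total variation.
\end{enumerate}
The constants in $O(\epsilon)$ do not depend on $\epsilon$ or $n$.
\end{lemma}

\begin{proof}
\emph{Matching the moments.} We use a vector $h\in\mathbb R^{\cV}$, chosen below. On a tag of infinite depth, keep $F_y$ and set
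\[
w'_y=(1-\epsilon)\omega_t(F_y)+\epsilon w_y+\langle h,\bar F_y\rangle .
\]
On a tag of finite depth $d$, regard $F^{\otimes d}$ as a vector, and put
\[
M=\E_{G_t}\big[F^{\otimes d}(F^{\otimes d})^\top\big],\qquad
D_n=\avg F_y^{\otimes d}-\E_{G_t}F^{\otimes d},\qquad
f_n(F)=\epsilon^{-1}\langle F^{\otimes d},M^+D_n\rangle ,
\]
where $M^+$ is the pseudoinverse. The support condition in Definition~\ref{def:regular} places $D_n$ in the range of $M$, so $\E_{G_t}[f_nF^{\otimes d}]=D_n/\epsilon$. Summing the coordinates gives $\E_{G_t}f_n=0$. Also $f_n\to0$ uniformly, so $1+f_n$ is eventually a probability density with respect to $G_t$. Let $\widetilde G_t$ be the law of $(F,w+\langle h,\bar F\rangle/\epsilon)$ when $(F,w)$ has this density. For now, represent the tag by the mixture $(1-\epsilon)G'_t+\epsilon\widetilde G_t$. Its $d$-th moment is exactly $\avg F_y^{\otimes d}$.

\emph{Matching the target bins.} The construction gives the bin vector $\mu^0_n+\Sigma_nh$, where
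\[
\limsup_n\|\mu^0_n-\mu_{\theta_n}\|_1\le\epsilon^2,\qquad
\Sigma_n\to\Sigma=\sum_t\pi_t\E_{G_t}[\bar F\bar F^\top].
\]
Let $\cS$ be the span of the vectors $\bar F$ over the supports of all the $G_t$. The matrices $\Sigma_n$ map into $\cS$, and $\Sigma$ is invertible on $\cS$. Both $\mu_{\theta_n}$ and $\mu^0_n$ lie in $\cS$. The only term for which this needs checking is
\[
\sum_{t:d_t<\infty}\pi_t\E_{G'_t}[w\bar F]=\mu-\sum_{t:d_t=\infty}\pi_t\E_{G'_t}[w\bar F],
\]
and the right side lies in $\cS$. For large $n$, we can therefore choose $h=O(\epsilon^2)$ with $\mu^0_n+\Sigma_nh=\mu_{\theta_n}$. By compactness, the original weights are bounded away from $0$ and $B$. So all new weights lie in $[0,B]$ when $\epsilon$ is small. Equality of the bin vectors also gives their normalization.

\emph{Returning to $K_t$ labels.} For a tag of finite depth, Carath\'eodory's theorem replaces the mixture by a law with a bounded number of atoms and the same mean of $(F^{\otimes d},wF)$. Give an atom of mass $q_i$ to $\lfloor K_tq_i\rfloor$ labels. A bounded number of labels remain. The average of $wF$ over the leftover mass lies in the convex set $\{wF:0\le w\le B,\ F\in\Delta\}$, so we can give every remaining label a pair with that product. This preserves the mean of $wF$ exactly, and changes the moments up to order $d$ by $O(1/K_t)$. Properties (i) and (ii) follow.

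\emph{Indistinguishability.} It suffices to compare Poisson samples of mean size $2n$, since they contain $n$ points with probability $1-o(1)$. The tags and the unlabeled sample are then independent, and only tags of finite depth $d$ have different laws. For such a tag, put $x=2n\pi_t/K_t\to0$. Its expected profile is
\[
\Lambda(a)=K_te^{-x}x^{|a|}\avg(F_y^a)/a! .
\]
For $1\le|a|\le d$, the two expected profiles differ by $O(x)$. Their mass on $|a|>d$ is $O(K_tx^{d+1})=o(1)$. Since $(\sqrt\Lambda-\sqrt{\Lambda'})^2\le|\Lambda-\Lambda'|$, Lemma~\ref{lem:profile} shows that the profiles are $o(1)$ apart. Given the profile, shuffling makes the assignment of count vectors to labels uniform under both instances. This proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bound.} Fix $b>\beta^\star$, and let $\Phi$ be the convex set of continuous limit rules of size at most $b$. Continuous rules are dense in $L^1$ of the law of the evidence. Hence \eqref{eq:primal} gives $\sup_{\phi\in\Phi}\cover_{G'}(\phi)\ge1-\alpha$ for every $G'\in\cI$. The set $\cI$ is convex and weakly compact, and coverage is affine and continuous in each argument. By Sion's minimax theorem~\cite{Sion},
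\[
\sup_{\phi\in\Phi}\ \min_{G'\in\cI}\cover_{G'}(\phi)\ge1-\alpha .
\]
Mixing a near-maximizer with $\phi\equiv1$ gives, for any $b'>b$, a continuous rule $\phi$ with $\size(\phi)\le b'$ and $\min_{\cI}\cover_{G'}(\phi)>1-\alpha$. Apply Lemma~\ref{lem:limit} along arbitrary subsequences. It shows that $r^\phi$ eventually has coverage at least $1-\alpha+\delta$ and size at most $b'+o(1)$, uniformly on $\Theta_n$. By \eqref{eq:sandwich} and \eqref{eq:program}, $\Size_{\theta_n}(\widehat r\,)\le b'+o(1)$ with probability $1-o(1)$. Sizes are bounded, so we may take expectations and let $b'\downarrow\beta^\star$.

\emph{Lower bound.} Fix $G'\in\cI$ and $\kappa\ge0$, and take $\theta'_n$ from Lemma~\ref{lem:alternative}. Shuffling does not change the size of a symmetric procedure, so $\Size_{\theta_n}=\Size_{\theta'_n}+o(1)$. Run the procedure on shuffled $\theta'_n$, and let $\xi_y$ be the pair $(F,w)$ assigned to label $y$. With $\psi_{t,z}(F,w)=\kappa\pi_twF(z)-c(t,z)$, validity gives
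\begin{equation}\label{eq:lagrange}
\kappa(1-\alpha)-\Size_{\theta'_n}\le\sum_{t,z}\avg\E\big[\ind{z\in A_y}\,\psi_{t,z}(\xi_y)\big].
\end{equation}
Fix $t,z$ and write $\psi=\psi_{t,z}$. We claim that the corresponding term is at most
\begin{equation}\label{eq:claim}
\E_{G'_t}\big(\E_{G'_t}[\psi\mid e]\big)_++O(\epsilon)+o(1).
\end{equation}
If $\lambda_t=\infty$, bound the term by $\avg\psi(F_y,w'_y)_+$ and use Lemma~\ref{lem:alternative}(i).

Suppose that $\lambda_t<\infty$. Condition on the sampled labels, which are independent of the shuffle. Fix $y\in\cY_t$, and let $j$ be the number of times it occurs. Let $\cU$ consist of $y$ and all unseen labels of its tag. Let $\cD$ collect the procedure's internal randomness and all its data except the $j$ scores of $y$. Given the shuffle, those scores form a word $\mathbf z\in\cZ^j$ independent of $\cD$. Put $\psi_{\mathbf z}(F,w)=F^{\otimes j}(\mathbf z)\psi(F,w)$. The conditional contribution of $y$ to \eqref{eq:lagrange} is
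\[
\sum_{\mathbf z\in\cZ^j}\E\big[\ind{z\in A_y(\cD,\mathbf z)}\,\psi_{\mathbf z}(\xi_y)\big].
\]
Permuting the pairs attached to $\cU$ leaves the law of $\cD$ unchanged, so these pairs are exchangeable given $\cD$. We may thus replace $\psi_{\mathbf z}(\xi_y)$ by its average over $\cU$. That average is the mean of a sample without replacement from the tag. In expectation, it differs from the mean over the whole tag by at most $\|\psi\|_\infty/\sqrt{|\cU|}$. The contribution is therefore at most
\[
\sum_{\mathbf z\in\cZ^j}\big(\avg\psi_{\mathbf z}(F'_y,w'_y)\big)_++\frac{|\cZ|^j\|\psi\|_\infty}{\sqrt{|\cU|}},
\]
and it is also at most $\|\psi\|_\infty$. Now $j$ converges in law to a Poisson variable with mean $\lambda_t$. Also $|\cU|\to\infty$ in probability, because $K_t\to\infty$ and the unseen fraction tends to $e^{-\lambda_t}$.

At infinite depth, Lemma~\ref{lem:alternative}(i) bounds the first sum, for each fixed $j$, by $\sum_{\mathbf z}(\E_{G'_t}\psi_{\mathbf z})_++O(\epsilon)+o(1)$. The constant in $O(\epsilon)$ does not depend on $j$, since $\sum_{\mathbf z}F^{\otimes j}(\mathbf z)=1$. At finite depth only $j=0$ matters, and Lemma~\ref{lem:alternative}(ii) gives the same bound. Averaging over the Poisson law of $j$ yields \eqref{eq:claim}.

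Substitute \eqref{eq:claim} in \eqref{eq:lagrange}, let $n\to\infty$ and then $\epsilon\to0$, and take the supremum over $\kappa$ and $G'$. All instances used have the same $p$ and the same target bin distribution, which proves the last assertion as well.
\end{proof}

\subsection{Proof of the phase transitions}\label{app:steps}

\begin{proof}[Proof of Proposition~\ref{prop:steps}]
In this example, an optimal limit rule always accepts score $0$. It accepts score $1$ with probability $(1-\alpha/\E_{G'}[w\zeta])_+$, which gives \eqref{eq:U}.

(a) Always $\E[w\zeta]\le\min\{1,B\bar\zeta\}$, and a Bernoulli law for $\zeta$ attains this bound. Since $\operatorname{Var}(w)\le B-1$, the Cauchy--Schwarz inequality gives $\E[w\zeta]\le\bar\zeta+\sigma\sqrt{B-1}$ when two moments are fixed. Let $x$ be the least of the three bounds. Take $(\zeta,w)=(x,B)$ with probability $1/B$, and $(\zeta,w)=((B\bar\zeta-x)/(B-1),0)$ otherwise. Then $\E\zeta=\bar\zeta$, $\E[w\zeta]=x$, and $\operatorname{Var}(\zeta)=(x-\bar\zeta)^2/(B-1)\le\sigma^2$. Replacing $\zeta$ by a Bernoulli$(\zeta)$ draw with a suitable probability raises the variance to $\sigma^2$, and preserves both expectations.

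(b) Suppose that $\iota\le d<\infty$. Some polynomial of degree $\iota$ is nonnegative on $[0,1]$ and vanishes there exactly on the support of $\Gamma$. Every admissible $\Gamma'$ is then supported on the same points, and Lagrange interpolation gives $\Gamma'=\Gamma$.

Suppose that $d<\iota$. The vector of the first $d$ moments of $\Gamma$ is interior to the set of all such vectors. Otherwise a supporting hyperplane would give a nonzero polynomial of degree at most $d$ with at least $\iota$ zeros, counted with multiplicity.

Assume for a contradiction that $U_d=U_\infty$. Exchange the maximum and minimum in \eqref{eq:U} by the minimax theorem. A minimizing $b$ must be the unique minimizer $b^\star$ for $\Gamma$, and $\Gamma$ must maximize $\E(\zeta-b^\star)_+$ subject to the moment constraints. This maximum is a concave function of the moment vector, so it has a supergradient at an interior point. The supergradient gives a polynomial that is at least $(\zeta-b^\star)_+$ on $[0,1]$ and has the same $\Gamma$-expectation. The two functions therefore agree on the support of $\Gamma$. That support contains $b^\star$, since otherwise the objective would be affine near its unique interior minimizer. But a differentiable function cannot touch $(\zeta-b^\star)_+$ from above at $b^\star\in(0,1)$.

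(c) By Lemma~\ref{lem:approx}, matching $d$ moments fixes $\E(\zeta-b)_+$ to within $O(1/d)$, uniformly in $b$. This gives the upper bound. For the lower bound, the same lemma and the Hahn--Banach theorem give two probability laws on $[0,1]$ with equal first $d$ moments, whose values of $\E|\zeta-1/2|$ differ by at least $C_2/d$. Symmetrizing both about $1/2$ preserves these properties. For $B=2$ and a symmetric law, the inner minimum in \eqref{eq:U} equals $\E\zeta+\min_b\E|\zeta-b|=1/2+\E|\zeta-1/2|$. Take $\Gamma$ to be the law with the smaller value.
\end{proof}

\section{Calibration}\label{app:calib}

\begin{proof}[Proof of Theorem~\ref{thm:calib}]
Coverage follows from $\Prob(\theta\notin\hTheta)\le\delta$. Apply Lemma~\ref{lem:limit} to the rule $\ind{z\in\cZ_t}$ and to the indicator of bin $v$. It shows that all limit points of $\nu(\theta'_n)$ with $\theta'_n\in\Theta_n$ lie in $[\nu^-,\nu^+]$. With \eqref{eq:sandwich}, this proves the containment.

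For the converse, take $G'\in\cI$ with $\nu(G')=\nu^+$. Lemma~\ref{lem:alternative}, with its parameter small enough, gives instances with $\nu(\theta'_n)\ge\nu^+-\epsilon$ for large $n$. Under these instances, $J^+\ge\nu^+-\epsilon$ with probability at least $1-\alpha$. By invariance and part (iii) of that lemma, the same event has probability at least $1-\alpha-o(1)$ under $\theta_n$. Treat $J^-$ in the same way and take a union bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:calib}]
At depth one, Section~\ref{sec:exact} shows that $\cI$ generates every target law of (tag, score) with density at most $B$ and bin marginal $\mu$. The true density lies strictly between $0$ and $B$ on the source support. If both outcomes occur in bin $v$, we can move a little target mass between them and change $\nu$. If only one occurs, $\nu$ is constant.

Now let all depths be at least two. If $h$ exists, matching second moments gives $\E_{G'_t}(F(\cZ_t)-\langle h,\bar F\rangle)^2=0$ for every $G'\in\cI$. Hence $\nu(G')=\langle h,\mu\rangle/\mu(v)$ throughout $\cI$. Otherwise, let $f(t,F)$ be the residual of the least-squares projection of $F(\cZ_t)$ onto the coordinates of $\bar F$, where $t\sim\pi$ and $(F,w)\sim G_t$. It is bounded and nonzero. For small $\epsilon$, replacing $w$ by $w+\epsilon f$ gives a member of $\cI$, and changes $\nu$ by $\epsilon\,\E f^2/\mu(v)\ne0$.
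\end{proof}

\section{Auxiliary results}

\begin{lemma}\label{lem:chernoff}
If $W$ is Poisson or a sum of independent Bernoulli variables, then $\Prob(|\sqrt W-\sqrt{\E W}|>u)\le2e^{-u^2}$ for all $u>0$.
\end{lemma}

\begin{proof}
Let $b=\E W$, which we may assume is positive. The Chernoff bound for either tail at $x$ has exponent $x\log(x/b)-x+b$. This is at least $(\sqrt x-\sqrt b)^2$, because $\log\sqrt{b/x}\le\sqrt{b/x}-1$.
\end{proof}

\begin{theorem}[Roos~\cite{Roos}; see also~\cite{PValiant}]\label{thm:roos}
Consider finitely many independent trials, where trial $i$ falls in category $a$ with probability $q_{ia}$, and in no category otherwise. There is an absolute constant $C_0$ such that the vector of category counts is within total variation distance
\[
C_0\sum_a\frac{\sum_iq_{ia}^2}{\sum_iq_{ia}}
\]
of a vector of independent Poisson variables with the same means.
\end{theorem}

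The result extends from finitely many to countably many categories by taking limits. Its use for profiles follows Valiant~\cite{PValiant}.

\begin{lemma}\label{lem:profile}
Consider two finite families of count vectors in $\mathbb N^{\cZ}$. Suppose that all coordinates within each family are independent Poisson variables, and that each vector has total mean at most $x$. If the expected profiles are $\Lambda$ and $\Lambda'$, then the total variation distance between the laws of the profiles is at most
\[
2C_0\big(e^{|\cZ|x}-1\big)+\Big(\sum_{a\ne0}\big(\sqrt{\Lambda(a)}-\sqrt{\Lambda'(a)}\big)^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:roos} to each family, using $q_{ia}\le x^{|a|}/a!$ and $\sum_{a\ne0}x^{|a|}/a!=e^{|\cZ|x}-1$. Let $b$ denote the sum under the square root. The two approximating Poisson laws have Hellinger affinity $e^{-b/2}$, so their distance is at most $\sqrt{1-e^{-b}}\le\sqrt b$.
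\end{proof}

\begin{lemma}[Jackson and Bernstein; see~\cite{DL}]\label{lem:approx}
There are absolute constants $C,C'>0$ such that the following hold for all $d\ge1$. Every $1$-Lipschitz function on $[0,1]$ is within uniform distance $C/d$ of a polynomial of degree at most $d$. Every such polynomial is at uniform distance at least $C'/d$ from $\zeta\mapsto|\zeta-1/2|$.
\end{lemma}

\end{document}
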